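# A Short Convergence Proof for the Statistical Physics Approach to Multi-Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a multi-assignment problem, a prescribed number of task–agent pairs must be chosen at least cost, with lower and upper bounds on the number of pairs containing each task and each agent. Koehl and Orland approach this problem through the saddle point of an effective free energy at inverse temperature β. Their main theorem states that the mean field free energy and internal energy are within A/β of the optimal cost, for an explicit constant A. It also states that, if the optimum is unique and has cost gap Δ, the mean field matrix is entrywise within A/(βΔ) of it. We give a short, self-contained proof with the same constants, valid whenever the saddle point, and hence the quantities in the theorem, exist. The whole theorem is read from a chain of three inequalities. The first comes from rounding a bordered matrix along cycles, the second is Jensen's inequality, and the third says that a probability is at most one. We also determine when the saddle point exists, and show that the same rounding solves degenerate problems at large β.

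**Keywords:** assignment problems; mean field free energy; matrix rounding

## 1. Introduction

Distributing tasks among agents at least total cost is a classical problem of combinatorial optimization. The one-to-one version is solved by the Hungarian algorithm [1], and many variants are surveyed in Ref. [2]. We consider the *multi-assignment problem*, in which each task and each agent has its own range for its number of partners and the total number of pairs is fixed. The balanced and *k*-cardinality problems are special cases.

Kosowsky and Yuille [3], and later Koehl and Orland [4], treated the balanced problem by optimizing a smooth free energy and lowering the temperature. In Ref. [5], Koehl and Orland extended the method to multi-assignment problems. Their main result, Theorems 2–4 of that paper, is that the method converges to the discrete optimum, with explicit error bounds. The proof studies a family of special functions and their derivatives, computes zero-temperature limits, and integrates a differential inequality in β. It also expands the mean field matrix as a convex combination of assignments. That expansion is justified in a separate paper [6], through a case analysis of cycles and paths.

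We know of no other published proof, but a shorter one can be assembled from the literature in three stages:

1. Identify the saddle point with the solution of an entropy-penalized linear program, as in Ref. [7].
2. Adapt the comparison argument known as the "slow rate" [8, Proposition 1].
3. Invoke the integrality of the feasible polytope [9], and control the weight of the optimal vertex in a convex decomposition, as in Refs. [3,8].

For the Shannon entropy penalty, exponential rates are also known [8,10]. We do not pursue them here.

Our goals are to

- Prove Theorems 2–4 of Ref. [5], with their original constants, from one chain of inequalities;
- Include a full proof of the integrality property on which they depend;
- Settle when the mean field quantities exist, and treat problems with several optimal solutions.

The proof is simpler than both routes above in three respects:

- **No penalized program or special functions.** We read the effective free energy as the free energy of a finite set with $e^A$ elements. Both analytic estimates then take one line, at fixed β.
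- **No cases in the rounding.** After the matrix is bordered, all constraints have the same form and one type of move suffices.
- **No extreme points or convex decomposition.** The distance of an entry from 0, or from 1, is affine on $[0,1]$. A single use of the rounding lemma therefore gives both the lower bound on the energy and the bound on the matrix.

The tools are classical, and our contribution is this arrangement of them. Product distributions on an unconstrained set with feasible mean are used by Barvinok and Hartigan [7]. Rounding a table together with its margins goes back to Bacharach [11]. Moving along cycles of fractional entries is the device of controlled rounding [12] and pipage rounding [13], and it also appears in Ref. [6]. The first inequality of our chain is a sharp-minimum inequality in the sense of Ref. [14]. No result of these papers is assumed.

Section 2 introduces the problem and the free energy. Sections 3 and 4 state the results for generic and degenerate problems, and Section 5 gives an example. Beyond the definitions, the main proof consists of Appendices A and B. Appendices C and D contain supplements that it does not use.

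## 2. Formulation of the Multi-Assignment Problem

The data are a real $N_1\times N_2$ cost matrix $C$, an integer $k$, and integer bounds $0\le p_{min}(i)\le p_{max}(i)$ and $0\le q_{min}(j)\le q_{max}(j)$. For a real $N_1\times N_2$ matrix $X$, let $r_X(i)$ be its row sums, $c_X(j)$ its column sums, and $s_X$ the sum of all its entries. We call $X$ a *fractional assignment* if, for all $i$ and $j$,

$$
\begin{gathered}
0\le X(i,j)\le 1,\qquad s_X=k,\\
p_{min}(i)\le r_X(i)\le p_{max}(i),\qquad q_{min}(j)\le c_X(j)\le q_{max}(j).
\end{gathered}\tag{1}
$$

An *assignment* is a fractional assignment with integer entries. The cost of $X$ is $U(X)=\sum_{i,j}C(i,j)X(i,j)$, and $U^*$ denotes the least cost of an assignment.

### 2.1. The Effective Free Energy as a Sum over States

Let $\beta>0$. For real multipliers $\lambda(i)$, $\mu(j)$, and $x$, put $y(i,j)=C(i,j)+\lambda(i)+\mu(j)+x$. The effective free energy of Ref. [5], with its geometric series written out, is

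$$
\begin{aligned}
F_\beta(\lambda,\mu,x)={}&-kx-\frac1\beta\sum_{i,j}\ln\left(1+e^{-\beta y(i,j)}\right)\\
&-\frac1\beta\sum_i\ln\sum_{n=p_{min}(i)}^{p_{max}(i)}e^{\beta n\lambda(i)}
-\frac1\beta\sum_j\ln\sum_{n=q_{min}(j)}^{q_{max}(j)}e^{\beta n\mu(j)} .
\end{aligned}\tag{2}
$$

A *state* is a triple $\omega=(G,n_1,n_2)$, where $G$ is any 0–1 matrix of size $N_1\times N_2$, $n_1(i)$ is any integer in $[p_{min}(i),p_{max}(i)]$, and $n_2(j)$ is any integer in $[q_{min}(j),q_{max}(j)]$. No relation among these coordinates is imposed. The set $\Omega$ of states has $e^A$ elements, where

$$
A=N_1N_2\ln2+\sum_i\ln\big(p_{max}(i)-p_{min}(i)+1\big)+\sum_j\ln\big(q_{max}(j)-q_{min}(j)+1\big).\tag{3}
$$

This is the constant $A(N_1,N_2)$ of Ref. [5]. We give a state the energy

$$
L(\omega)=U(G)+\sum_i\lambda(i)\big[r_G(i)-n_1(i)\big]+\sum_j\mu(j)\big[c_G(j)-n_2(j)\big]+x\big[s_G-k\big].\tag{4}
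$$

Collecting terms gives $L=\sum_{i,j}y(i,j)G(i,j)-\sum_i\lambda(i)n_1(i)-\sum_j\mu(j)n_2(j)-kx$. The sum of $e^{-\beta L}$ over $\Omega$ therefore factors over the coordinates, and by Equation (2) it equals $e^{-\beta F_\beta}$. Hence

$$
w(\omega)=e^{\beta(F_\beta-L(\omega))}\tag{5}
$$

is a probability distribution on $\Omega$ with independent coordinates. We write $\langle\cdot\rangle$ for its averages and set $\overline G=\langle G\rangle$, so that $\overline G(i,j)=1/(1+e^{\beta y(i,j)})$.

### 2.2. Saddle Points of the Effective Free Energy

A *saddle point* is a stationary point of $F_\beta$ in the real variables $(\lambda,\mu,x)$. Differentiating $e^{-\beta F_\beta}=\sum_\omega e^{-\beta L(\omega)}$ shows that the partial derivatives of $F_\beta$ are the averages of the square brackets in Equation (4). Stationarity thus means

$$
r_{\overline G}(i)=\langle n_1(i)\rangle,\qquad c_{\overline G}(j)=\langle n_2(j)\rangle,\qquad s_{\overline G}=k,\tag{6}
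$$

which is system (10) of Ref. [5]. The mean field quantities $F^{MF}_\beta$, $\overline G_\beta$, and $U^{MF}_\beta$ are the values of $F_\beta$, $\overline G$, and $U(\overline G)$ at a saddle point. Since each coordinate has its average within its range, and each bracket has average zero,

$$
\overline G_\beta\ \text{is a fractional assignment},\qquad\text{and}\qquad \langle L\rangle=U^{MF}_\beta .\tag{7}
$$

This is all that we need to know about the saddle point. For completeness, we record two further properties. The monotonicity in the second is Proposition 2 of Ref. [5].

**Proposition 1.** *For each $\beta>0$, a saddle point exists if and only if some fractional assignment satisfies every inequality in (1) strictly, apart from those whose lower and upper bounds coincide. In particular, existence does not depend on β.*

**Proof.** Given in Appendix C. □

**Proposition 2.** *If saddle points exist, the mean field quantities do not depend on which one is chosen. Moreover, $F^{MF}_\beta$ is nondecreasing and $U^{MF}_\beta$ is nonincreasing in β.*

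**Proof.** Given in Appendix D. □

Existence is implicit in the statements of Ref. [5], whose quantities are otherwise undefined. It can fail, for instance when $k=N_1$ and every row has bounds 0 and 1.

## 3. Error Bounds for Generic Assignment Problems

**Theorem 1.** *Let $\beta>0$, and suppose that $F_\beta$ has a saddle point. Then an optimal assignment $G^*$ exists. If $\Delta\ge0$ is any number such that every assignment other than $G^*$ costs at least $U^*+\Delta$, then*

$$
U^*+\Delta\max_{i,j}\big|\overline G_\beta(i,j)-G^*(i,j)\big|\;\le\;U^{MF}_\beta\;\le\;F^{MF}_\beta+\frac A\beta\;\le\;U^*+\frac A\beta .\tag{8}
$$

**Proof.** Given in Appendix B. □

The value $\Delta=0$ is always allowed, so this statement does not require a unique optimum. It contains the theorem of Koehl and Orland.

**Theorem 2** (Theorems 2–4 of Ref. [5])**.** *Suppose that $F_\beta$ has a saddle point for every $\beta>0$.*

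*(i) Both $F^{MF}_\beta$ and $U^{MF}_\beta$ tend to $U^*$ as $\beta\to+\infty$.*

*(ii) For every $\beta>0$,*

$$
U^*-\frac A\beta\le F^{MF}_\beta\le U^*\le U^{MF}_\beta\le U^*+\frac A\beta .
$$

*(iii) If the optimal assignment $G^*$ is unique and the second-best assignment costs $U^*+\Delta$, then for every $\beta>0$,*

$$
\max_{i,j}\big|\overline G_\beta(i,j)-G^*(i,j)\big|\le\frac{A}{\beta\Delta}.
$$

*In this case, rounding each entry of $\overline G_\beta$ to the nearest integer gives $G^*$ once $\beta>2A/\Delta$.*

**Proof.** Equation (8) with $\Delta=0$ gives (ii), which implies (i). Comparing the two ends of Equation (8) gives (iii). □

## 4. Rounding for Degenerate Assignment Problems

When there are several optimal assignments, entrywise rounding may fail, and Ref. [5] perturbs the costs at random. The procedure of Appendix A is a deterministic alternative.

**Corollary 1.** *Let $\delta>0$ be such that every non-optimal assignment costs at least $U^*+\delta$. For integer costs, one may take $\delta=1$. If $\beta>A/\delta$ and $F_\beta$ has a saddle point, then the procedure of Lemma A1 with $\varphi=U$ turns $\overline G_\beta$ into an optimal assignment in at most $(N_1+1)(N_2+1)$ moves.*

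**Proof.** The resulting assignment $G$ satisfies $U(G)\le U^{MF}_\beta\le U^*+A/\beta<U^*+\delta$. Each move makes at least one more entry of the bordered matrix an integer, which bounds the number of moves. □

## 5. Example

Take $N_1=N_2=k=2$, with all row and column bounds equal to 1. Let $C$ have diagonal entries $1$ and off-diagonal entries $1+a$, where $a>0$. Then $U^*=2$, $\Delta=2a$, and $A=4\ln2$.

The point $\lambda=\mu=0$, $x=-1-a/2$ solves Equation (6). The off-diagonal entries of $\overline G_\beta$ equal $\varepsilon=1/(1+e^{\beta a/2})$, and

$$
U^{MF}_\beta=2+2a\varepsilon,\qquad F^{MF}_\beta=2-\frac4\beta\ln\left(1+e^{-\beta a/2}\right).
$$

The first inequality in Equation (8) is an equality at every temperature. In addition, $\beta(U^*-F^{MF}_\beta)\to A$ as $\beta\to0$, so the constant in the free energy bound is best possible for this instance.

The Gibbs distribution on the two assignments gives off-diagonal averages $1/(1+e^{2\beta a})$, which differ from $\varepsilon$. The averages in Proposition 1 of Ref. [5] must therefore be understood in the mean field sense, that is, with respect to $w$. Our argument uses only $w$.

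## 6. Conclusions

Whenever the saddle point exists, the convergence theorem for the multi-assignment problem follows from two facts. The effective free energy is the exact free energy of $e^A$ unconstrained states, and a fractional assignment can be rounded without increasing a given affine function. Only the second fact uses the bipartite structure of the problem. Our results concern exact saddle points, and we make no claim about the numerical cost of finding them.

## Appendix A. A Rounding Lemma

**Lemma A1.** *Let $\varphi$ be an affine real function on $N_1\times N_2$ matrices. For every fractional assignment $X$, there is an assignment $G$ with $\varphi(G)\le\varphi(X)$.*

**Proof.** Border $X$ with one more row and one more column:

$$
\widehat X=\begin{pmatrix}X&-r_X\\-c_X^{\,T}&s_X\end{pmatrix}.
$$

The map $X\mapsto\widehat X$ is a linear bijection onto the $(N_1+1)\times(N_2+1)$ matrices whose rows and columns all sum to zero. Conditions (1) say exactly that each entry of $\widehat X$ lies in a prescribed closed interval with integer endpoints.

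Suppose that $\widehat X$ has a non-integer entry. Form the bipartite graph whose vertices are the rows and columns of $\widehat X$ and whose edges are its non-integer entries. Every row and column sums to zero, so no vertex has degree one. The graph therefore contains a cycle, which has even length.

Add $t$ and $-t$ alternately to the entries on this cycle. All row and column sums remain zero. Since $\varphi$ is affine in $t$, it is nonincreasing in at least one of the two directions. Move $t$ from 0 in such a direction until an entry on the cycle first becomes an integer.

No entry has crossed an integer, so (1) still holds. The value of $\varphi$ has not increased, and $\widehat X$ has fewer non-integer entries. Repeat until none is left. □

## Appendix B. Proof of Theorem 1: The Three Inequalities

By Equation (7) and Lemma A1, assignments exist. There are finitely many, so one of them, $G^*$, is optimal.

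**First inequality.** Fix $(i,j)$. Since $G^*(i,j)$ is 0 or 1, the function

$$
\varphi(X)=U(X)-\Delta\,\big|X(i,j)-G^*(i,j)\big|
$$

agrees with an affine function on fractional assignments. It equals $U^*$ at $G^*$, and at any other assignment it is at least $(U^*+\Delta)-\Delta=U^*$. Lemma A1, applied to $\overline G_\beta$, therefore gives $\varphi(\overline G_\beta)\ge U^*$. Now maximize over $(i,j)$.

**Second inequality.** By Equations (5) and (7) and Jensen's inequality,

$$
\beta\big(U^{MF}_\beta-F^{MF}_\beta\big)=\Big\langle\ln\frac1w\Big\rangle\le\ln\Big\langle\frac1w\Big\rangle=\ln|\Omega|=A .
$$

**Third inequality.** At the state $\omega^*=(G^*,r_{G^*},c_{G^*})$, every bracket in Equation (4) vanishes, so $L(\omega^*)=U^*$. Thus $e^{\beta(F^{MF}_\beta-U^*)}=w(\omega^*)\le1$, which gives $F^{MF}_\beta\le U^*$. □

## Appendix C. Proof of Proposition 1: Existence of a Saddle Point

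Call a coordinate of $\omega$ *free* if its range has more than one element. Every state has positive weight, so the average of each free coordinate lies strictly inside its range. By Equation (6), a saddle point therefore yields a matrix $\overline G_\beta$ with the stated property.

Conversely, let $X$ have that property. Put $\omega^\circ=(X,r_X,c_X)$, and extend $L$ to real coordinates by Equation (4). Then $L(\omega^\circ)=U(X)$ for all multipliers. Let $z$ be the vector of coefficients of the free coordinates in $L$. It depends affinely on $(\lambda,\mu,x)$, so it ranges over a closed set. Every state agrees with $\omega^\circ$ in the remaining coordinates, and hence

$$
F_\beta=U(X)-\frac1\beta\ln\sum_{\omega\in\Omega}\exp\Big(-\beta\sum_{\ell\text{ free}}z_\ell(\omega_\ell-\omega^\circ_\ell)\Big)
$$

is a continuous function of $z$ alone.

Let $\eta>0$ be the least distance from a free coordinate of $\omega^\circ$ to an end of its range. Keep only the state in which each free $\omega_\ell$ is at its lower end if $z_\ell\ge0$ and at its upper end otherwise. This gives $F_\beta\le U(X)-\eta\sum_\ell|z_\ell|$. Consequently $F_\beta$ attains its maximum, and any maximizer is a saddle point. □

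## Appendix D. Proof of Proposition 2: Uniqueness and Monotonicity

Take saddle points at $\beta\le\beta'$, with distributions $w,w'$, internal energies $u,u'$, and free energies $f,f'$. The brackets in Equation (4) have average zero under both distributions. Whatever the multipliers, $L$ thus has average $u$ under $w$ and average $u'$ under $w'$.

Gibbs' inequality states that $\sum w'\ln(1/w)\ge\sum w'\ln(1/w')$, with equality only if $w=w'$. Applying it in both orders and using Equation (5), we find

$$
\beta(u'-f)\ge\beta'(u'-f'),\qquad \beta'(u-f')\ge\beta(u-f).\tag{A1}
$$

Their sum is $(\beta'-\beta)(u-u')\ge0$. If $\beta=\beta'$, both must be equalities. Then $w=w'$, and the mean field quantities coincide.

If $\beta<\beta'$, the sum gives $u'\le u$. Finally, $\beta'(u'-f')=\sum w'\ln(1/w')\ge0$, so the first inequality in (A1) implies $u'-f\ge u'-f'$, that is, $f\le f'$. □

## References

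1. Kuhn, H.W. The Hungarian method for the assignment problem. *Nav. Res. Logist. Q.* **1955**, *2*, 83–97.
2. Burkard, R.; Dell'Amico, M.; Martello, S. *Assignment Problems*; SIAM: Philadelphia, PA, USA, 2009.
3. Kosowsky, J.J.; Yuille, A.L. The invisible hand algorithm: Solving the assignment problem with statistical physics. *Neural Netw.* **1994**, *7*, 477–490.
4. Koehl, P.; Orland, H. Fast computation of exact solutions of generic and degenerate assignment problems. *Phys. Rev. E* **2021**, *103*, 042101.
5. Koehl, P.; Orland, H. A general statistical physics framework for assignment problems. *Algorithms* **2024**, *17*, 212.
6. Koehl, P. Extreme points of general transportation polytopes. *arXiv* **2024**, arXiv:2404.16791.
7. Barvinok, A.; Hartigan, J. Maximum entropy Gaussian approximation for the number of integer points and volumes of polytopes. *arXiv* **2009**, arXiv:0903.5223.
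8. Weed, J. An explicit analysis of the entropic penalty in linear programming. *arXiv* **2018**, arXiv:1806.01879.
9. Hoffman, A.J.; Kruskal, J.B. Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*; Princeton University Press: Princeton, NJ, USA, 1956; pp. 223–246.
10. Cominetti, R.; San Martín, J. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Program.* **1994**, *67*, 169–187.
11. Bacharach, M. Matrix rounding problems. *Manag. Sci.* **1966**, *12*, 732–742.
12. Cox, L.H. A constructive procedure for unbiased controlled rounding. *J. Am. Stat. Assoc.* **1987**, *82*, 520–524.
13. Ageev, A.A.; Sviridenko, M.I. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* **2004**, *8*, 307–328.
14. Burke, J.V.; Ferris, M.C. Weak sharp minima in mathematical programming. *SIAM J. Control Optim.* **1993**, *31*, 1340–1359.
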